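\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\TT}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\renewcommand{\Im}{{\rm Im\,}}

\begin{document}

\title{Non-ergodic extended phase of the Anderson model on trees with short loops:\\ exact criterion and multifractal spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Anderson model on graphs obtained from a Cayley tree with branching number $K$ by replacing each vertex and its children with a fixed connected cell, in which the parent has at least two neighbours. The site energies are independent and have a regular density of any width, for instance a box or a Gaussian. On an open set of bulk energies, which is the whole line in the Gaussian case, we prove that the real cavity equation has a unique solution and that its Lyapunov exponent $\lambda$ determines the phase. For $\lambda>\frac12\ln K$ typical eigenvectors are localized. For $\lambda<\frac12\ln K$ typical eigenvectors occupy $N^{D+o(1)}$ of the $N$ sites, where $D=1-2\lambda/\ln K\in(0,1)$. Their moment exponents $\tau_q$, $0<q<1$, are strictly concave, and the infinite graph seen from a typical site has purely singular continuous spectrum of dimension $D$. For a Cayley tree whose siblings are joined by a vertex-transitive graph, the second phase occurs at some disorder if and only if that graph contains an induced path on four vertices. In that case it covers any compact part of the open clean band at weak disorder. It also occurs on the Husimi tree of pentagons.
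\end{abstract}

\maketitle

\section{Introduction}

Can the eigenstates of a disordered system be extended, and yet occupy a vanishing fraction of the volume, throughout a phase? On Euclidean lattices this is expected only at the critical point. The Rosenzweig--Porter ensemble has such a phase \cite{RP,vSW}, but its connectivity is infinite and its disorder must be scaled with the volume.

Altshuler, Ioffe and Kravtsov \cite{AIK} argued that the phase exists at fixed connectivity and fixed disorder on hierarchical lattices. Their replica calculation gives a growth increment $\Lambda=\min_m m^{-1}\ln(KI_m)$, where $I_m=I_{1-m}$. It identifies a spectral dimension $D$ with the information dimension $D_1$ and with $2-\alpha_0$, where $\alpha_0$ is the maximum point of the multifractal spectrum. It also singles out the line $\lambda=\frac12\ln K$, on which replica symmetry is restored.

The two graphs considered in Ref.~\cite{AIK} turned out to be poor realizations of this picture. For random regular graphs the evidence favours ergodic extended states \cite{TMS}. On a finite Cayley tree the amplitudes at the root appear to be fractal \cite{MG,TM,STM,KAI}. However, a typical site lies near the leaves, and the infinite graph seen from there has pure point spectrum at every disorder. Aizenman and Warzel \cite{canopy} proved this, under a continuity assumption, by showing that $\lambda>\frac12\ln K$. So on the tree the special line is never reached.

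In this paper we show that short loops can carry the system across that line, and we determine what lies beyond it. We treat every graph built recursively from a finite cell as in Sec.~\ref{sec:models}, every density satisfying condition (A) of that section, and all energies in a bulk set $\cS$. The real cavity recursion converges (Theorem~\ref{thm:cavity}), and the one-step replica formula is exact (Theorem~\ref{thm:rsb}). The line $\lambda=\frac12\ln K$ separates a localized phase from a singular continuous one of dimension $D=1-2\lambda/\ln K$ (Theorem~\ref{thm:spec}). In the latter all but a vanishing fraction of the eigenvectors are multifractal, with $D=D_1=2-\alpha_0$ (Theorem~\ref{thm:vec}). Finally, we classify the symmetric cells that have this phase (Theorem~\ref{thm:phase}). The simplest example is a Cayley tree with $K\ge5$ in which siblings are joined in a ring.

\section{The models}\label{sec:models}

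A \emph{cell} is a connected simple graph on $\{0,1,\dots,K\}$ in which $0$ has at least two neighbours. Let $b\in\{0,1\}^K$ be the indicator of these neighbours, and let $B$ be the adjacency matrix of the graph induced on $1,\dots,K$. The graph $\GG_n$ has the $N=(K^{n+1}-1)/(K-1)$ vertices of the rooted $K$-ary tree of height $n$. Each non-leaf vertex, in the role of $0$, forms a copy of the cell with its ordered children. A star gives the Cayley tree and a polygon gives a Husimi tree. We call the cell \emph{symmetric} if $b=(1,\dots,1)$ and $B$ is vertex-transitive.

Seen from the root, $\GG_n$ converges to a leafless graph $\TT$. Seen from a uniformly chosen vertex, it converges to the \emph{canopy} $\GG_\infty$. The canopy is an increasing union of copies of $\GG_0,\GG_1,\dots$ with roots $x_0,x_1,\dots$, where $x_{k-1}$ is the $j_k$-th child of $x_k$ and the $j_k$ are independent and uniform. We call $(x_k)$ the spine.

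The Hamiltonian is
\be
H=\sum_x V_x|x\rangle\langle x|+\sum_{x\sim y}|x\rangle\langle y| ,
\ee
where the $V_x$ are independent with density $\rho$. We assume throughout:

\medskip\noindent
(A) \emph{$\rho(v)\le C_\rho/(1+v^2)$, and $\rho$ is bounded away from zero on each compact subset of a nonempty open interval $J$.}
\medskip

Let $\Sigma$ be the set of non-isolated points in the support of the root spectral measure of $\TT$ at $V=0$. The \emph{bulk} is the open set
\be
\cS=\Sigma+J .
\ee
For the box distribution $\cS=\Sigma+(-W/2,W/2)$. We check below that $\Sigma\neq\emptyset$, so for a Gaussian $\cS=\RR$.

We write $G=(z-H)^{-1}$, $\sigma_x$ for the spectral measure at $x$, and $\HH$ for the upper half-plane. The norm of a measure is its total variation. Constants $c,C>0$ may depend on the cell, on $\rho$ and on the energy. We use two standard bounds \cite{SW,AM,AWbook}:
\be\label{standard}
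\EE\big[\sigma_x(\mathcal E)\,\big|\,(V_y)_{y\ne x}\big]\le\|\rho\|_\infty|\mathcal E| ,
\qquad
\EE|G(x,y;z)|^{1/2}\le C\|\rho\|_\infty^{1/2}.
\ee
In the first, called spectral averaging, the Borel set $\mathcal E$ may depend on all potentials except $V_x$. Summing it over $x$ gives the Wegner estimate. In the second, $C$ is absolute, an arbitrary fixed potential may be added to $H$, and $z$ may be real if the graph is finite.

\section{Cavity equations at real energy}

Let $\GG_v$ consist of a vertex $v$ and its descendants, and let $G_v$ be its Green function. Put $X_v=1/G_v(v,v)$ and $\psi_v=X_vG_v\delta_v$. Only $v$ has neighbours outside $\GG_v$. Hence the Green function of any larger graph satisfies
\be\label{factor}
G(x,y)=\psi_v(x)\,G(v,y)\qquad\text{if $x\in\GG_v$ and either $y=v$ or $y\notin\GG_v$.}
\ee
For $w=(w_1,\dots,w_K)$ define
\be
u(w)=({\rm diag}\,w-B)^{-1}b,\qquad \Phi(w)=-b\cdot u(w).
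\ee
If $v$ has children $v_1,\dots,v_K$, the Schur complement formula at energy $E$ gives
\be\label{cavity}
X_v=E-V_v+s_v,\qquad s_v=\Phi(X_{v_1},\dots,X_{v_K}),\qquad \psi_v(v_j)=u_j(X_{v_1},\dots,X_{v_K}).
\ee
At the leaves $s_v=0$. Directly from the definition,
\be\label{ward}
\partial_j\Phi=u_j^2,\qquad \Im\Phi=\sum_j|u_j|^2\,\Im w_j .
\ee
If $i,j$ are two neighbours of $0$ and all other variables tend to infinity, then
\be\label{ratio}
u_i/u_j\to(w_j+B_{ij})/(w_i+B_{ij}).
\ee

On $\TT$ at $V=0$ the root value $X(z)$ obeys $z=X-\Phi(X,\dots,X)$. The right side is a rational function of $X$ of degree at least two, so $X(z)$ is not rational. The root spectral measure therefore has infinite compact support, and $\Sigma\ne\emptyset$.

\begin{lemma}\label{lem:tails}
Let $P\neq0$ be a fixed multi-affine polynomial. Let $w_i=z-V_i+s_i$, where $(s_i)$ is independent of $(V_i)$ and $\EE|s_i|^{1/2}\le C$. Then $\PP(|\ln|P(w)||>t)\le Ce^{-ct}$, uniformly for bounded $z$. The same tail bound holds for $\ln|G(x,y;z)|$ if $x$ and $y$ lie in one cell. It is uniform over the graphs $\GG_n$ with $\Im z\ge0$ and $\GG_\infty$ with $\Im z>0$.
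\end{lemma}

\begin{proof}
The bound on large values of $|P|$ is clear. For small values write $P=w_iP_1+P_0$ with $P_1\ne0$. Then $\PP(|P|<\epsilon)\le\PP(|P_1|<\sqrt\epsilon)+2\|\rho\|_\infty\sqrt\epsilon$, and we induct on the number of variables.

The restriction of $G$ to a cell is the inverse of ${\rm diag}\,w$ minus the adjacency matrix of the cell. Here $s_i$ is the self-energy of the part of the graph attached at $i$, and it is controlled by Eq.~(\ref{standard}). The determinant and the cofactors are multi-affine. None is identically zero, because the inverse has positive entries when all $w_i$ are large and positive.
\end{proof}

Let $\gamma_w(dx)=\pi^{-1}\Im w\,|x-w|^{-2}dx$ be the Cauchy law with parameter $w\in\HH$. Put $\gamma=\gamma_i$, and $\gamma_w=\delta_w$ for real $w$. For $t>0$ the function $e^{it\Phi}$ is bounded and holomorphic on $\HH^K$, so it is the Poisson integral of its boundary values. Therefore
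\be\label{cauchy}
X_j\sim\gamma_{w_j}\ \text{independent}\quad\Longrightarrow\quad \Phi(X)\sim\gamma_{\Phi(w)} .
\ee
This remains true when some $w_j$ are real, for almost all values of those coordinates. On the tree this link between real and complex recursions is classical \cite{Lloyd,MD}.

For an absolutely continuous law $\nu$, let $T\nu$ be the law of $E-V+\Phi(X_1,\dots,X_K)$ with independent $X_j\sim\nu$. The value $X_v$ at height $n$ has the law $\mu_n=T^n\mu_0$, where $\mu_0$ is the law of $E-V$.

\begin{theorem}\label{thm:cavity}
Let $E\in\cS$. Then $T$ has a unique fixed point $\mu$. It satisfies $c\gamma\le\mu\le C\gamma$, and $\|T^n\nu-\mu\|\le Ce^{-cn}$ uniformly over absolutely continuous probability laws $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:cavity}, which also shows that $\mu_n\le C\gamma$ for every $n$. We define the \emph{Lyapunov exponent}
\be\label{lambda}
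\lambda(E)=-\frac1K\sum_{j=1}^K\int\ln|u_j|\,d\mu^{\otimes K}.
\ee
The map $T$ is $K$-Lipschitz, so Theorem~\ref{thm:cavity} gives, for every $n$,
\be\label{approxfix}
\|\nu-\mu\|\le K^n\|\nu-T\nu\|+Ce^{-cn}.
\ee
Thus $\mu$ varies continuously when $E$ is changed or $\rho$ is rescaled. By Lemma~\ref{lem:tails}, so does $\lambda$.

\section{Lyapunov exponent and the duality of moments}

Fix $E\in\cS$. Along the spine put $s_k=s_{x_k}$ and $A_k=\psi_{x_k}(x_0)$. Regard $\Phi$ in the $k$-th cell as a function $M_k$ of the input from $x_{k-1}$ alone. Eliminating the other children gives
\be
M_k(x)=a-\frac{t^2}{x-a'},\qquad u_{j_k}=\frac{t}{x-a'},\qquad M_k'=u_{j_k}^2 .
\ee
The coefficients depend only on $j_k$ and on the side branches, so different steps are independent. By Lemma~\ref{lem:tails}, $a,a',t,1/t$ have uniformly bounded moments of some positive order. The map $s\mapsto M_k(E-V_{x_{k-1}}+s)$ is given by a matrix $g_k\in SL_2(\RR)$ for which
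\be\label{cocycle}
g_k\,A_{k-1}^{-1}\binom{s_{k-1}}{1}=A_k^{-1}\binom{s_k}{1}.
\ee
We call a step \emph{stationary} if its side inputs have the law $\mu$ instead of $\mu_{k-1}$.

\begin{lemma}\label{lem:lyap}
We have $\lambda>0$, and $n^{-1}\ln|A_n|\to-\lambda$ almost surely. There is $\kappa>0$ such that $\EE|A_k/A_{k+l}|^{\kappa}\le C^l$ for all $k\ge0$, $l\ge1$.
\end{lemma}

\begin{proof}
We use Furstenberg's theorem \cite{BL}. Suppose that i.i.d.\ matrices in $SL_2(\RR)$ with $\EE\ln\|g\|<\infty$ generate a noncompact group with no finite invariant set of directions. Then $n^{-1}\ln|g_n\cdots g_1e|$ tends to a positive constant, almost surely for each unit vector $e$, and its expectation converges uniformly in $e$. The constant is the mean of $\ln|ge|$ when the direction of $e$ has the stationary law.

For stationary steps, varying $V$ shows that the group contains a nontrivial translation. The only nonempty finite set invariant under it is $\{\infty\}$, and $M$ moves $\infty$. So the theorem applies, and by Eq.~(\ref{cocycle}) the constant equals (\ref{lambda}).

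By Theorem~\ref{thm:cavity}, the true steps after time $k$ can be coupled to stationary steps, independent of the past, so that all of them agree with probability $1-O(e^{-ck})$. Also $\ln(1+|s_n|)=o(n)$ almost surely, by the Borel--Cantelli lemma. This proves the limit. The last claim follows from $|A_k/A_{k+l}|\le(1+|s_k|)\prod_{i=k+1}^{k+l}\|g_i\|$, where the factors are independent.
\end{proof}

For $0<m<1$ let $Y_m=L^{1/m}(\RR)\cap C_0(\RR)$, normed by the sum of the two norms. With $M$ a stationary step, define
\be
(Q_mf)(s)=\EE\big[M'(X)^mf(M(X))\big],\qquad X=E-V+s .
\ee
Let $I_m$ be the spectral radius of $Q_m$ on $Y_m$, and put $I_0=I_1=1$. Call the path $x_0,\dots,x_n$ \emph{$L$-regular} if $|s_k|\le L$ and $|A_k/A_{k-1}|\le L$ for $1\le k\le n$.

\begin{lemma}\label{lem:transfer}
The function $\ln I_m$ is continuous on $[0,1]$, and analytic and strictly convex on $(0,1)$. It satisfies
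\be\label{duality}
I_m=I_{1-m},\qquad \partial_m\ln I_m\big|_{m=0+}=-2\lambda .
\ee
For each $m\in(0,1)$, all $k\le n$ and all $f\in Y_m$,
\be\label{upper}
\EE\big[\,|A_n/A_k|^{2m}|f(s_n)|\ \big|\ s_k\big]\le C_m\,I_m^{\,n-k}\|f\|_{Y_m}.
\ee
For each such $m$ and each $\epsilon>0$ there is $L$ such that, for large $n$,
\be\label{lower}
\EE\big[\,|A_n|^{2m};\ \text{the path is $L$-regular}\,\big]\ge I_m^{\,n}e^{-\epsilon n}.
\ee
\end{lemma}

The proof is in Appendix~\ref{app:transfer}.

\section{Increment $\Lambda$ and replica symmetry breaking}

Let $\psi$ denote $\psi_v$ for the root $v$ of $\GG_n$. Define
\[
S_n(m)=\sum_{x\ \rm leaf}|\psi(x)|^{2m},\qquad Z_n(m)=\sum_{x\in\GG_n}|\psi(x)|^{2m},\qquad \varphi(m)=\ln(KI_m).
\]
The sum $S_n(1)$ is the polymer partition function of Ref.~\cite{AIK}, with all self-energies retained. By Lemma~\ref{lem:transfer}, $m\varphi'-\varphi$ increases strictly from $-\ln K$ to $2\lambda-\ln K$. Hence $\varphi(m)/m$ has a unique minimum point $m_0$ in $(0,1]$ and decreases on $(0,m_0]$. Moreover,
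\be
m_0=1\iff\lambda\le\tfrac12\ln K .
\ee
Put $\Lambda=\varphi(m_0)/m_0$. We write $Y_n\doteq e^{an}$ if $\PP(|n^{-1}\ln Y_n-a|>\epsilon)$ is exponentially small in $n$ for every $\epsilon>0$.

\begin{theorem}\label{thm:rsb}
Let $E\in\cS$. Then $S_n(1)\doteq e^{\Lambda n}$. For every $\epsilon>0$ the probability that $Z_n(1)>K^ne^{\epsilon n}$ is exponentially small. If $\lambda\le\frac12\ln K$, then $Z_n(m)\doteq(KI_m)^n$ for all $m\in(0,1]$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $m<1$. We have $|s_n|\le e^{\epsilon n}$ outside an exponentially small event. Apply Eq.~(\ref{upper}) to a function that equals one on this range and has norm at most $Ce^{\epsilon n}$, and sum over the vertices. Markov's inequality gives
\[
S_n(m)\le e^{(\varphi(m)+2\epsilon)n},\qquad Z_n(m)\le e^{(\max\{\varphi(m),0\}+2\epsilon)n}
\]
outside an exponentially small event. The upper bounds at $m=1$ follow from $S_n(1)\le S_n(m)^{1/m}$ with $m\uparrow m_0$, and from $Z_n(1)\le Z_n(m)^{1/m}$ with $m\uparrow1$.

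\emph{Lower bound for $m<m_0$.} We adapt the moment argument of Kahane and Peyri\`ere \cite{KP} to dependent weights. Choose $r\in(1,2]$ with $rm<m_0$, so that $\varphi(rm)\le r\varphi(m)$. Let $\tilde S_v$ be the sum of $|\psi_v(x)|^{2m}$ over the leaves whose path to $v$ is $L$-regular, and let $\tilde S$ be its value at the root. By Eq.~(\ref{lower}), $\EE\tilde S\ge e^{(\varphi(m)-\epsilon)n}$.

Take $x_0$ to be a uniform leaf, and group all leaves by the point where their paths meet the spine. This gives
\[
\tilde S\le|A_n|^{2m}+L^{2m}\sum_{k=1}^n|A_n/A_k|^{2m}\sum_{y}\tilde S_y ,
\]
where $y$ runs over the siblings of $x_{k-1}$. Insert this bound in
\[
\EE\tilde S^r=K^n\,\EE\big[|A_n|^{2m}\tilde S^{r-1};\ L\text{-regular}\big]
\]
and use subadditivity of the power $r-1$. In the $k$-th term bound $|A_k/A_{k-1}|$ by $L$. Condition on everything strictly below $x_k$ and apply Eq.~(\ref{upper}) with exponent $rm$ to $A_n/A_k$. What remains is the product of $|A_{k-1}|^{2m}1_{|s_{k-1}|\le L}$ and $\tilde S_y^{r-1}$. These two factors are independent. Eq.~(\ref{upper}) and Jensen's inequality bound their means, and we obtain
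\[
\EE\tilde S^r\le C\sum_{k=0}^n e^{kr\varphi(m)+(n-k)\varphi(rm)}\le C(n+1)\,e^{nr\varphi(m)} .
\]
By H\"older's inequality, $\PP(\tilde S\ge\frac12\EE\tilde S)\ge e^{-C_r\epsilon n}$ for large $n$, where $C_r$ depends only on $r$.

Now take $l=\lceil(C_r+1)\epsilon n/\ln K\rceil$. The $K^l$ vertices $y$ that lie $l$ generations below the root carry independent copies of $\GG_{n-l}$. Except with probability $\exp(-e^{\epsilon n})$, one of them has $\tilde S_y\ge\frac12e^{(\varphi(m)-\epsilon)(n-l)}$. By Lemma~\ref{lem:lyap} and a union bound, all of them have $|\psi(y)|\ge e^{-Cl}$, except with probability $e^{-l}$. Since $\epsilon$ is arbitrary, $S_n(m)\doteq e^{\varphi(m)n}$.

\emph{Lower bound at $m=1$.} The function $\ln S_n(m)$ is convex. Its value at $1$ is therefore at least that of the line through its values at $m_1<m_2<m_0$. Letting $m_1,m_2\uparrow m_0$ gives the rate $\varphi(m_0)+(1-m_0)\varphi'(m_0-)=\Lambda$.

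If $m_0=1$, then $\varphi(m)\ge m\ln K>0$ and $\Lambda=\ln K$. The last claim now follows from $Z_n\ge S_n$.
\end{proof}

\section{Spectral fractal dimension $D$}

Put
\be\label{D}
\theta(E)=\frac{2\lambda(E)}{\ln K},\qquad D(E)=1-\theta(E).
\ee
Since $\lambda>0$, we always have $D<1$.

\begin{theorem}\label{thm:spec}
Almost surely the spectrum of $H$ on $\GG_\infty$ contains $\cS$, and the following hold.

(a) The spectrum is pure point in $\{E\in\cS:\lambda>\frac12\ln K\}$.

(b) For every vertex $o$ and $\sigma_o$-almost every $E\in\cS$ with $\lambda\le\frac12\ln K$,
\be\label{localdim}
\lim_{\eta\to0}\frac{\ln\sigma_o([E-\eta,E+\eta])}{\ln\eta}=D(E).
\ee
In particular, the spectrum is purely singular continuous in $\{E\in\cS:\lambda<\frac12\ln K\}$.
\end{theorem}

Any vertex is moved onto the spine by changing finitely many $j_k$, so we may take $o=x_l$. We first work at a fixed energy. Write $G_n=G_{x_n}(E)$ and $Z_y=\|\psi_y\|^2$.

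\begin{lemma}\label{lem:fixedE}
Let $E\in\cS$. If $\theta>1$, the sequence $\|G_n\delta_o\|$ is tight. If $\theta\le1$, then almost surely
\be\label{fixedE}
\|G_n\delta_o\|^2=K^{Dn+o(n)},\qquad |\Im G(o,o;E+i\eta)|=\eta^{\theta+o(1)}\quad(\eta\to0).
\ee
\end{lemma}

\begin{proof}
By Eq.~(\ref{factor}),
\be\label{decomp}
\|G_n\delta_o\|^2=G_n(o,o)^2Z_o+\sum_{k=l}^{n-1}\frac{A_k^2}{A_l^2}\Big[G_n(x_{k+1},x_k)^2+\sum_yG_n(y,x_k)^2Z_y\Big],
\ee
where $y$ runs over the siblings of $x_k$. Almost surely $A_k^2=K^{-\theta k+o(k)}$ and $Z_y\le K^{k+o(k)}$, with equality if $\theta\le1$. By Lemma~\ref{lem:tails}, the probability that a Green function in the $k$-th bracket exceeds $Le^{\sqrt k}$ for some $k$ tends to zero as $L\to\infty$, uniformly in $n$. This proves tightness for $\theta>1$.

Let $\theta\le1$. By Lemma~\ref{lem:tails} and the Borel--Cantelli lemma, all entries within a single cell that occur in Eq.~(\ref{decomp}) or below have modulus $e^{o(n)}$. This proves the first relation in Eq.~(\ref{fixedE}). It also gives
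\be\label{toroot}
G_n(o,x_n)^2=K^{-\theta n+o(n)},\qquad \|G_n\delta_{x_n}\|^2=K^{n+o(n)} .
\ee

Let $z=E+i\eta$ and $G=G(z)$, and recall that $|\Im G(y,y)|=\eta\|G\delta_y\|^2$. Extend $g=G_n\delta_o$ by zero to $\GG_\infty$. Let $\beta$ be the indicator of the neighbours of $x_n$ outside $\GG_{x_n}$. Then $(z-H)g=\delta_o+i\eta g-g(x_n)\beta$, so
\[
\|G\delta_o\|\le2\|g\|+|g(x_n)|\,\|G\beta\| .
\]
At $\eta=K^{-n}$ we have $\|G\beta\|^2\le K^{n+o(n)}$, and therefore $\|G\delta_o\|^2\le K^{Dn+o(n)}$.

For the opposite bound take $\eta=K^{-(1+\epsilon)n}$ and a sibling $y$ of $x_n$. By Eq.~(\ref{factor}),
\[
\|G\delta_o\|\ge|\psi_{x_n}(o;z)|\;|G(y,x_n)|\;\|\psi_y(z)\| .
\]
The resolvent identity gives
\[
|G_{x_n}(o,x_n;z)-G_n(o,x_n)|\le\eta\|G_n\delta_o\|\,\|G_n\delta_{x_n}\|=K^{-\epsilon n+o(n)}|G_n(o,x_n)| .
\]
Hence $|\psi_{x_n}(o;z)|^2=K^{-\theta n+o(n)}$. By the Wegner estimate, for all large $n$ the graph $\GG_y$ has no eigenvalue within $\eta$ of $E$. Then $\|G_y(z)\delta_y\|^2\ge\frac12\|G_y(E)\delta_y\|^2$, so $\|\psi_y(z)\|^2\ge K^{n-o(n)}$. Thus $\|G\delta_o\|^2\ge K^{Dn-o(n)}$.

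The norm $\|G\delta_o\|$ is monotone in $\eta$, and $\epsilon$ is arbitrary. The two bounds therefore give $\|G\delta_o\|^2=\eta^{-D+o(1)}$, which is the second relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
We use the rank-one method of Refs.~\cite{SW,dRJLS}. Write $G(o,o;z)=1/(F(z)-V_o)$. The function $F$ maps $\HH$ to $\HH$ and does not depend on $V_o$. For Lebesgue-almost every $E$ the limit $G(o,o;E+i0)$ is finite and nonzero.

If $\theta>1$, strong resolvent convergence and tightness give, almost surely,
\[
\sup_\eta\|G(E+i\eta)\delta_o\|\le\liminf_n\|G_n\delta_o\|<\infty .
\]
Combining this with Lemma~\ref{lem:fixedE} and Fubini's theorem, we find that almost surely, for Lebesgue-almost every $E\in\cS$,
\be\label{ImF}
\Im F(E+i\eta)=O(\eta)\ \text{ if }\theta>1,\qquad \Im F(E+i\eta)=\eta^{\theta+o(1)}\ \text{ if }\theta\le1 .
\ee
The exceptional set does not depend on $V_o$. By spectral averaging, Eq.~(\ref{ImF}) also holds $\sigma_o$-almost everywhere in $\cS$.

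The Schwarz--Pick lemma gives $|F'(E+i\eta)|\le\Im F(E+i\eta)/\eta$. Integrating, we see that $F(E+i0)$ exists and is real, and that $|F(E+i\eta)-F(E+i0)|$ is $O(\eta)$ or $\eta^{\theta+o(1)}$, respectively. The measure $\sigma_o$ gives no mass to the set where $G(o,o;E+i0)$ is finite and real. Hence $F(E+i0)=V_o$ for $\sigma_o$-almost every $E\in\cS$.

If $\theta>1$, it follows that $|G(o,o;E+i\eta)|\ge c/\eta$, so $E$ is an atom. If $\theta\le1$, it follows that
\[
\int\frac{\eta^2\,\sigma_o(dE')}{(E'-E)^2+\eta^2}=\frac{\eta\,\Im F}{|F-V_o|^2}=\eta^{D+o(1)} .
\]
This gives $\sigma_o([E-\eta,E+\eta])\le\eta^{D-o(1)}$. By this bound and a dyadic decomposition, the region $|E'-E|>\eta^{1-\epsilon}$ contributes at most $\eta^{D+\epsilon(2-D)-o(1)}$ to the integral. So the interval of radius $\eta^{1-\epsilon}$ has mass at least $\eta^{D+o(1)}$, and Eq.~(\ref{localdim}) follows.

Finally, let $E=E_0+v_0$ with $E_0\in\Sigma$ and $v_0\in J$. The point $E_0$ lies in the essential spectrum of the clean graph $\TT$. So there are approximate eigenvectors of any accuracy that have finite support and vanish on the root cell. Each fits inside some $\GG_r$. The canopy contains infinitely many disjoint copies of $\GG_r$. Independently and with a fixed positive probability, each copy has all its potentials as close to $v_0$ as we wish. Hence $E$ is in the spectrum.
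\end{proof}

\section{Information dimension $D_1$ and the multifractal spectrum}

Let $(E_a,\Psi_a)$ be the normalized eigenpairs of $H$ on $\GG_n$. The spectrum is almost surely simple, since the discriminant is a nonzero polynomial in $V$. Define
\be
\tau_q(E)=q-1-\frac{\ln I_q(E)}{\ln K},\qquad 0\le q\le1 .
\ee
We write $N^{\alpha\pm\epsilon}$ for a number between $N^{\alpha-\epsilon}$ and $N^{\alpha+\epsilon}$.

\begin{theorem}\label{thm:vec}
Let $\Delta\subset\cS$ be a compact interval of positive length. With probability tending to one, $\Delta$ contains at least $cN$ eigenvalues. Let $\epsilon>0$.

(a) Suppose that $\lambda>\frac12\ln K$ on $\Delta$. There is $L$ such that, for large $n$, the expected number of $E_a\in\Delta$ for which no $L$ sites carry weight $1-\epsilon$ of $\Psi_a^2$ is at most $\epsilon N$.

(b) Suppose that $\lambda<\frac12\ln K$ on $\Delta$, and let $0<q<1$. The expected number of $E_a\in\Delta$ that violate either of the relations
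\be\label{vec}
\sum_{x:\ \Psi_a(x)^2=N^{-D(E_a)\pm\epsilon}}\Psi_a(x)^2\ge1-\epsilon,
\qquad
\sum_x|\Psi_a(x)|^{2q}=N^{-\tau_q(E_a)\pm\epsilon}
\ee
is $o(N)$.
\end{theorem}

\begin{proof}
The eigenvalue count follows from the last paragraph of the preceding proof, applied to the $K^{n-r}$ disjoint copies of $\GG_r$ in $\GG_n$.

The vector $\xi_x(E)=G_n\delta_x/G_n(x,x)$ is rational in $E$ and does not depend on $V_x$. If $\Psi_a(x)\neq0$, then $\Psi_a=\Psi_a(x)\xi_x(E_a)$, and so $\Psi_a(x)^2=\|\xi_x(E_a)\|^{-2}$.

In case (b), let $\mathcal E_x\subset\Delta$ be the set of energies at which one of the relations
\[
\|\xi_x\|^2=N^{D\pm\epsilon},\qquad \xi_x({\rm root})^2=N^{D-1\pm\epsilon}
\]
fails. Spectral averaging gives
\be\label{campbell}
\frac1N\,\EE\sum_a\sum_x\Psi_a(x)^2\,1_{E_a\in\mathcal E_x}\le\|\rho\|_\infty\int_\Delta\frac1N\sum_x\PP(E\in\mathcal E_x)\,dE .
\ee
The height of a uniform vertex is tight, and a uniform vertex of height $l$ is distributed as $x_l$. By Lemma~\ref{lem:tails} and Eqs.~(\ref{fixedE}) and (\ref{toroot}), the right side tends to zero. This proves the first relation in Eq.~(\ref{vec}). It also shows that, for every $\delta>0$, the expected number of $E_a\in\Delta$ violating
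\be\label{root}
\Psi_a({\rm root})^2=N^{-1\pm\delta}
\ee
is $o(N)$. Part (a) follows from the same inequality with $\mathcal E_x=\{E\in\Delta:\|\xi_x\|^2>L\}$, because at most $L$ sites have $\Psi_a(x)^2\ge1/L$.

It remains to treat the moments. If $\Psi_a({\rm root})\neq0$, then $\sum_x|\Psi_a(x)|^{2q}=|\Psi_a({\rm root})|^{2q}Z_n(q)$, with $Z_n(q)$ evaluated at $E_a$. Let $\mathcal E\subset\Delta$ be the set on which $Z_n(q)=(KI_q)^nN^{\pm\epsilon/2}$ fails. It does not depend on the root potential. Let $\Delta_\delta$ be the set of $E\in\Delta$ such that $\PP(E\in\mathcal E)\le N^{-2\delta}$ for all $n\ge1/\delta$. By Theorem~\ref{thm:rsb}, $\Delta_\delta$ increases to $\Delta$ as $\delta\downarrow0$.

By spectral averaging at the root, the expected number of $E_a\in\mathcal E\cap\Delta_\delta$ that satisfy Eq.~(\ref{root}) is at most $CN^{1+\delta}N^{-2\delta}=o(N)$. By the Wegner estimate, the expected number of eigenvalues in $\Delta\setminus\Delta_\delta$ is at most $CN|\Delta\setminus\Delta_\delta|$. Let $n\to\infty$ and then $\delta\to0$.
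\end{proof}

The first relation in Eq.~(\ref{vec}) says that the support set has $N^{D+o(1)}$ sites and that the Shannon entropy is $(D+o(1))\ln N$. Thus $D_1=D$. The function $\tau_q$ is analytic and strictly concave on $(0,1)$, and its slope falls from $2-D$ to $D$. Its Legendre transform $f(\alpha)=\min_{0\le q\le1}(q\alpha-\tau_q)$ is therefore strictly concave on $[D,2-D]$, with $f(D)=D$ and $f(2-D)=1$. Together with Eq.~(\ref{duality}), this gives
\be
D=D_1=2-\alpha_0,\qquad f(\alpha)=f(2-\alpha)+\alpha-1 .
\ee
These are the identities proposed in Ref.~\cite{AIK} and the symmetry of Ref.~\cite{MFME}.

\section{Phase diagram and the role of loops}

We now take $\rho(v)=W^{-1}\rho_1(v/W)$, where $\rho_1$ satisfies (A) with $0\in J$.

\begin{theorem}\label{thm:phase}
(a) For every cell, $\lambda\ge\ln W-C$ on $\cS$, with $C$ independent of $E$ and $W$.

(b) Suppose that the cell is symmetric and $B$ has no induced path on four vertices. Then $\lambda>\frac12\ln K$ for all $W>0$ and all $E\in\cS$.

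(c) Suppose that the cell is symmetric and $B$ has degree $d$ and contains an induced path on four vertices. For every compact $\Delta\subset(d-2\sqrt K,d+2\sqrt K)$ there is $W_0>0$ such that $\Delta\subset\cS$ and $\lambda<\frac12\ln K$ on $\Delta$ for $0<W<W_0$.

(d) For the pentagon, where $K=4$, the conclusion of (c) holds on an interval around $E=1$. Moreover,
\be\label{pentagon}
\lim_{W\to0}D(1)=\frac{\sqrt3}{4\pi\ln2}\int_0^1\ln\frac1{3x^2-3x+1}\;\frac{dx}{x^2-x+1}\approx0.199 .
\ee
\end{theorem}

In cases (c) and (d), continuity and part (a) force $\lambda$ to cross $\frac12\ln K$ at a finite disorder. The dimension $D$ then takes every value between zero and its weak-disorder limit.

The mechanism is the following. Write $u_j=P_j(w)/\det({\rm diag}\,w-B)$. For a nonzero multi-affine polynomial $P$ and $w\in\HH^K$ put
\[
\mathcal J_P(w)=\int\ln|P|\;d\gamma_{w_1}\cdots d\gamma_{w_K}-\ln|P(w)| .
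\]
In one variable,
\be\label{jensen}
\int\ln|x-\zeta|\,d\gamma_w(x)=\max\{\ln|w-\zeta|,\ \ln|\bar w-\zeta|\}.
\ee
Applying this to one variable at a time gives $\mathcal J_P\ge0$. If $P$ has no zeros in $\HH^K$, then $\mathcal J_P\equiv0$, because by Hurwitz's theorem a real specialization of $P$ is zero-free or identically zero. If $P$ has a zero, then $\mathcal J_P$ is superharmonic, nonnegative and infinite at that zero, so it is positive everywhere. The determinant has no zeros in $\HH^K$. Hence
\be\label{gain}
\int\ln|u_j|\;d\gamma_{w_1}\cdots d\gamma_{w_K}=\ln|u_j(w)|+\mathcal J_{P_j}(w).
\ee
Current conservation, Eq.~(\ref{ward}), limits the first term on the right. It does not limit the second, which comes from interference between different routes through the cell.

Let $\mathcal B$ be the \emph{clean band}, the set of real $E$ for which $w=E+\Phi(w,\dots,w)$ has a solution $w_*\in\HH$. Call a cell \emph{nondegenerate} if every child $j$ has a neighbour other than $0$, and has $B_{ij}\ne b_i$ for some child $i\ne j$.

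\begin{lemma}\label{lem:weak}
For a nondegenerate cell, $\mathcal B$ is an open subset of $\Sigma$. As $W\to0$, locally uniformly in $E\in\mathcal B$,
\[
\lambda\to\lambda_0(E)=-\frac1K\sum_j\int\ln|u_j|\,d\gamma_{w_*}^{\otimes K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:weak}.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(a) Condition on the self-energies of the children. Then $u_j$ is a sum of at most $K$ Green function entries, and Eq.~(\ref{standard}) gives $\EE|u_j|^{1/2}\le CW^{-1/2}$. Apply Jensen's inequality.

(b) A graph with no induced four-vertex path is built from single vertices by disjoint unions and complete joins \cite{Seinsche}. We claim that no $u_j$ then vanishes on $\HH^K$. This is clear for one vertex and is preserved by disjoint unions. Consider the join of two graphs with vectors $u',u''$, and let $t',t''$ be the sums of their entries. These sums lie in the open lower half-plane. On the first graph the new vector is $u'(1+t'')/(1-t't'')$, and symmetrically on the second. This proves the claim.

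Run the recursion (\ref{cavity}) from the value $w_0=i$ at the leaves, and let $w_n$ be the value at height $n$. By Eq.~(\ref{cauchy}), $\EE\gamma_{w_n}=T^n\gamma$. Evaluate $u$ at $K$ independent copies $w^{(k)}$ of $w_n$. By Eq.~(\ref{gain}) and Theorem~\ref{thm:cavity}, $\lambda_n=-K^{-1}\sum_j\EE\ln|u_j|$ tends to $\lambda$. If $|w|\ge L$, then $\gamma_w(|x|\ge L)\ge\frac12$. Hence $\PP(|w_n|\ge L)\le C/L$ and $\EE\ln\Im w_n\le C$.

Eq.~(\ref{ward}) gives
\be\label{amgm}
\EE\ln\Im w_{n+1}-\EE\ln\Im w_n=\ln K-2\lambda_n+\EE\,\Gamma_n .
\ee
Here $\Gamma_n\ge0$ is the logarithm of the ratio of the arithmetic and geometric means of the numbers $|u_j|^2\Im w^{(j)}$. All terms are finite by induction. As in Ref.~\cite{canopy}, it remains to bound $\EE\,\Gamma_n$ from below.

For $n\ge1$ write $w^{(k)}=E-V_k+\phi_k$. Let $i,j$ be neighbours of $0$, and put $y=\Im\phi_i/\Im\phi_j$. Then
\[
\Gamma_n\ge h\big(y\,|u_i/u_j|^2\big),\qquad h(t)=\min\Big\{1,\ \frac2K\ln\frac{1+t}{2\sqrt t}\Big\}.
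\]
The average of the right side over the $V_k$ is continuous in $(\phi,y)\in\overline\HH^K\times[0,\infty]$. It is positive, because $|u_i/u_j|^2$ is a nonconstant rational function of the $V_k$ by Eq.~(\ref{ratio}). The $\phi_k$ are tight, so $\EE\,\Gamma_n\ge c$. Summing Eq.~(\ref{amgm}) over $n$ gives $2\lambda\ge\ln K+c$.

(c) The regular graph $B$ is neither empty nor complete, so the cell is nondegenerate. On the diagonal $u_j=1/(w-d)$. Thus $\mathcal B=(d-2\sqrt K,d+2\sqrt K)$, and $|u_j|^2=1/K$ at $w_*$.

Label an induced path $1,2,3,4$ and send all other variables to $i\infty$. The limit of $u_1$ has numerator $(1+w_2)w_3w_4-w_2$. This vanishes when $w_3=w_4$ is the square root in $\HH$ of $w_2/(1+w_2)$. By Hurwitz's theorem $P_1$ has a zero in $\HH^K$. Eq.~(\ref{gain}) gives $\lambda_0<\frac12\ln K$ throughout $\mathcal B$, and Lemma~\ref{lem:weak} applies.

(d) The pentagon is nondegenerate. Label it cyclically. Then
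\[
P_1=w_2w_3w_4-w_2-w_4+1,\qquad P_2=w_1+w_3w_4-1,
\]
and $P_4,P_3$ are their mirror images. On the diagonal $u_2=1/(w^2-w-1)$ and $u_1=(w-1)u_2$. At $w_*=e^{i\pi/3}$ we find $u_2=-\frac12$, $u_1=\frac12e^{-i\pi/3}$ and $E=w_*+2u_1=1$. So all $|u_j|$ equal $\frac12$.

We evaluate $\mathcal J$ by Eq.~(\ref{jensen}). Integrate $P_2$ in the order $w_1,w_3,w_4$. The conjugate gives the larger value only at the second step, for $w_4=-y<0$, and the excess is $\ln(1+y)-\frac12\ln(y^2-y+1)$. Integrate $P_1$ in the order $w_3,w_2,w_4$. Again there is an excess only at the second step, for $w_4=x\in(0,1)$, and it equals $-\frac12\ln(3x^2-3x+1)$.

The density of $\gamma_{w_*}$ is $\sqrt3/[2\pi(x^2-x+1)]$. The substitution $x=y/(1+y)$ shows that the two excesses have the same integral $\mathcal J>0$. Hence $\lambda_0(1)=\ln2-\mathcal J$, which is Eq.~(\ref{pentagon}). Lemma~\ref{lem:weak} and continuity give the interval.
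\end{proof}

The proof of (b) uses only that the $P_j$ have no zeros in $\HH^K$. For the square they are $w_2w_3$, $w_1+w_3$ and $w_1w_2$, and the triangle is covered by (b) itself. So the pentagon is the smallest polygon that produces the non-ergodic extended phase.

\section{Discussion}

The replica calculation of Ref.~\cite{AIK} rests on the directed polymer with independent weights \cite{DS}. Ref.~\cite{KAI} raised the possibility that correlations between self-energies require more than one step of symmetry breaking. Theorem~\ref{thm:rsb} shows that one step gives the exact increment. The interpretation changes, however, when one passes from the root to a typical site. For $\lambda<\frac12\ln K$ the root amplitude has the ergodic size (\ref{root}), and yet the eigenvector as a whole is multifractal. For $\lambda>\frac12\ln K$, where replica symmetry is broken, typical eigenvectors are localized. An ergodic transition at the root was derived for the sigma model in Refs.~\cite{TM,STM}, and the real-energy recursion on the tree was studied in Ref.~\cite{Parisi}.

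The closest rigorous work is Ref.~\cite{canopy}. Theorems~\ref{thm:spec} and \ref{thm:phase}(b) recover its localization theorem in the bulk, for densities satisfying (A), without its continuity assumption. That paper also constructs special one-ended trees with a singular continuous component. Other singular continuous examples use decaying disorder \cite{KLS} or weighted graphs of unbounded degree \cite{Sadel}. Arenz and Zirnbauer \cite{AZ} argue for such a phase in a high-dimensional Wegner model. The Anderson transition in the interior of Husimi trees of cliques is studied in Ref.~\cite{PBT}. We know of no earlier proof of a multifractal phase containing a positive fraction of all states, for box or Gaussian disorder on graphs of bounded degree.

Uniqueness of the real cavity solution was obtained by Aggarwal and Lopatto \cite{AL} on the Bethe lattice at large $K$ and disorder of order $K\ln K$. Theorem~\ref{thm:cavity} needs no large or small parameter.

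Several questions remain open. We have not treated energies outside $\cS$ or moments with $q>1$. On the set $\lambda=\frac12\ln K$ we know that the spectral dimension is zero, but we do not know the spectral type. We have not shown that $\lambda$ is monotone in $W$. Our graphs are neither vertex-transitive nor expanders, and the results say nothing about random regular graphs.

\section{Conclusion}

For bulk energies and densities satisfying (A), the Anderson model on a tree of cells is localized for $\lambda>\frac12\ln K$ and non-ergodic extended for $\lambda<\frac12\ln K$. In the second phase the spectral measure and the typical eigenvector have the same dimension $1-2\lambda/\ln K$. For symmetric cells, an induced four-vertex path among the siblings is necessary and sufficient for this phase to appear.

\appendix

\section{Convergence of the real recursion}\label{app:cavity}

We prove Theorem~\ref{thm:cavity}. In total variation the derivative of $T$ is bounded only by $K$. We construct an equivalent norm in which two steps contract.

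\medskip\noindent\emph{Step 1: upper bound.}
On real arguments $\Phi^2\le K\sum_j\partial_j\Phi$, and $\Phi$ is a M\"obius function of each variable. So for measures $\nu_j\ge0$ with bounded densities, and for $f\ge0$,
\be\label{tail}
\int\Phi^2f(\Phi)\,d\nu_1\cdots d\nu_K\le K\sum_j\|\nu_j\|_\infty\prod_{i\ne j}\|\nu_i\|\int f(y)\,dy .
\ee
Every law $T\nu$ has density at most $\|\rho\|_\infty$, and so has $\mu_0$. For such inputs $\Phi$ has density at most $K^2\|\rho\|_\infty/y^2$. Convolution with $\rho$ gives
\be\label{upperdens}
T^n\nu\le C\,C_\rho\,\gamma\qquad(n\ge2),
\ee
where $C$ depends only on $K$ and a bound on $|E|$. The same holds for all $\mu_n$.

\medskip\noindent\emph{Step 2: lower bound.}
We show that $T^{r+1}\nu\ge c\gamma$ for some $r$, uniformly in $\nu$. The argument shifts all potentials together, as in Wegner's lower bound on the density of states \cite{Wegner}.

The measure $T^{r+1}\nu$ is the law of $X$ at the root of $\GG_r$ when independent real terms are added at the leaves. Fix these terms. Write $E=E_0+v_0$ with $E_0\in\Sigma$ and $[v_0-2\delta,v_0+2\delta]\subset J$. Write $V_x=v+V'_x$ with $V'_{\rm root}=0$. The joint density of $(v,V')$ is bounded below on the set $|v-v_0|\le\delta$, $|V'_x|\le\delta/r$.

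For fixed $V'$ we have $X=\mathcal X(E-v)$, where $\mathcal X$ is a rational map of $\HH$ to itself. Let $\Delta=(E_0-\delta,E_0+\delta)$. The image under $\mathcal X$ of Lebesgue measure on $\Delta$ has density $\sum_{e\in\Delta:\,\mathcal X(e)=x}1/\mathcal X'(e)$ at $x$. After multiplication by $1+x^2$, this is the mass of $\Delta$ in the Herglotz representation of $(1+x\mathcal X)/(x-\mathcal X)$. It suffices to bound this mass below for one $r$, uniformly in $x$, in $V'$ and in the leaf terms.

If this were impossible, the mass would tend to zero along a sequence with $r\to\infty$ and with $x$ converging in $\RR\cup\{\infty\}$. By strong resolvent convergence, $\mathcal X$ tends on $\HH$ to the clean root value $X(z)$ of $\TT$. Some real M\"obius image of $X(z)$ would then have no Herglotz mass in $\Delta$. So $1/X(z)$ would be meromorphic and real across $\Delta$, which contradicts $E_0\in\Sigma$.

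Let $\mathcal M$ be the set of all laws $T^n\nu$ with $n\ge r+1$. Its members lie between $c\gamma$ and $C\gamma$. Below, $\pi\in\mathcal M$, and $\dot T$, $\dot T^2$ are the derivatives of $T$, $T^2$ at $\pi$. They act on integrable densities $\omega$ of total mass zero. All constants are uniform in $\pi$.

\medskip\noindent\emph{Step 3: the norm.}
For $w\in\HH$ and $|\xi|\le1$ put $\dot\gamma_{w,\xi}=\partial_t\gamma_{w+t\xi\Im w}|_{t=0}$. Harnack's inequality gives $|\dot\gamma_{w,\xi}|\le\gamma_w$. For a positive measure $\nu$, write $\omega\prec\nu$ if there is a finite positive measure $\Pi$ on the pairs $(w,\xi)$ such that
\[
\omega=\int\dot\gamma_{w,\xi}\,d\Pi,\qquad \int\gamma_w\,d\Pi\le\nu .
\]
This relation is preserved by sums and positive multiples. Absorbing $|\xi|$ into $\Pi$ shows that in fact $\omega\prec\int|\xi|\gamma_w\,d\Pi$. For a constant $C_1\ge1$ to be chosen, define
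\[
\|\omega\|_\pi=\inf\{t+C_1\|\omega''\|:\ \omega=\omega'+\omega'',\ \omega'\prec t\pi\}.
\]
This is a norm, and $\|\omega\|\le\|\omega\|_\pi\le C_1\|\omega\|$.

\medskip\noindent\emph{Step 4: perturbations with $\|\omega\|\le1$.}
The density $\dot T\omega$ is bounded in $L^1$ and in $L^\infty$. By Eq.~(\ref{tail}), $\dot T^2\omega$ is the convolution of $\mu_0$ with a measure from a bounded tight family. So $\dot T^2\omega$ lies in a fixed compact subset of $L^1$.

The $\dot\gamma_{w,\xi}$ span a dense subspace of the zero-mass densities. Indeed, a bounded function that annihilates all of them has a constant harmonic extension. Every element of this span is $\prec t\gamma$ for some $t$. Using a finite net and Step 2, we can therefore write $\dot T^2\omega=\omega'+\omega''$ with $\omega'\prec C_0T^2\pi$ and $\|\omega''\|\le\frac14$, for a fixed $C_0\ge1$. Choose $C_1=4C_0$. Then
\be\label{rough}
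\|\dot T^2\omega\|_{T^2\pi}\le\tfrac12C_1\|\omega\| .
\ee

\medskip\noindent\emph{Step 5: perturbations with $\omega\prec\pi$.}
Complete $\Pi$ to a probability law by placing the remainder $\pi-\int\gamma_w\,d\Pi$ on real $w$, with $\xi=0$. Then $\pi=\EE\gamma_w$ and $\omega=\EE\dot\gamma_{w,\xi}$. Take $K$ independent copies of $(w,\xi)$ and differentiate Eq.~(\ref{cauchy}). The pair $(T\pi,\dot T\omega)$ is then represented in the same way by
\be\label{tangent}
w'=E-V+\phi,\qquad \phi=\Phi(w_1,\dots,w_K),\qquad \xi'=\frac{\sum_ju_j^2\,\xi_j\,\Im w_j}{\sum_j|u_j|^2\,\Im w_j},
\ee
with $\xi'=0$ if $\phi$ is real. Clearly $|\xi'|\le1$. Repeating the construction gives $(w'',\xi'')$, which represents $(T^2\pi,\dot T^2\omega)$.

Put $\epsilon=1/(2KC_1)$. If $\|\dot T\omega\|\le\epsilon$, then $\|\dot T^2\omega\|_{T^2\pi}\le\frac12$. Suppose instead that $\|\dot T\omega\|>\epsilon$. Averaging over $V$ first gives
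\[
\|\dot T\omega\|\le\EE\,h(\Im\phi),\qquad h(y)=\sup_{|\xi|\le1}\|\mu_0*\dot\gamma_{iy,\xi}\|\le1 .
\]
We have $h(y)\to0$ as $y\to0$, because $\dot\gamma_{iy,\xi}$ is the dilation by $y$ of an integrable function of mean zero. The variable $\phi$ is uniformly tight, because $\EE\gamma_\phi$ is uniformly tight by Eqs.~(\ref{cauchy}) and (\ref{tail}). Hence $\PP(\phi\in\Omega)\ge\epsilon/2$ for a fixed compact set $\Omega\subset\HH$.

With probability at least $(\epsilon/2)^K$, all $K$ inputs of the second step have $\phi_j\in\Omega$. Condition on the pairs $(\phi_j,\xi'_j)$. The function $k(w)=\inf_x d\gamma_w/d\gamma$ is positive, continuous and at most one on $\HH$. The conditional mean of $(1-|\xi''|)k(w'')$ is a continuous function of $(\phi_j,\xi_j')_{j\le K}$ on a compact set.

This function has no zero. At a zero we would have $|\xi''|=1$ for a set of potentials $(V_1,\dots,V_K)$ of positive measure. For two neighbours $i,j$ of $0$, Eq.~(\ref{tangent}) would then force $|\xi_i'|=|\xi_j'|=1$ and make $u_i^2\xi_i'/(u_j^2\xi_j')$ real on that set. Being rational, this ratio would be real for all real potentials. That contradicts Eq.~(\ref{ratio}), since $\Im w_i'>0$.

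We conclude that $\EE(1-|\xi''|)\gamma_{w''}\ge c\gamma$. By Step 1,
\[
\dot T^2\omega\prec\EE\,|\xi''|\gamma_{w''}\le T^2\pi-c\gamma\le(1-c')\,T^2\pi .
\]

\medskip\noindent\emph{Step 6: conclusion.}
Steps 4 and 5 give $\|\dot T^2\omega\|_{T^2\pi}\le\vartheta\|\omega\|_\pi$ for a fixed $\vartheta<1$. Differentiate $T^n((1-t)\nu+t\nu')$ in $t$ and iterate this bound. We obtain $\|T^n\nu-T^n\nu'\|\le Ce^{-cn}$ for any two absolutely continuous laws. Taking $\nu'=T\nu$ gives convergence to a fixed point, and uniqueness follows. \qed

\section{The transfer operator}\label{app:transfer}

We prove Lemma~\ref{lem:transfer}. The operator is of the kind introduced by Kunz and Souillard \cite{KS}. Put $p=1/m$, let $p'$ be the conjugate exponent, and write $Y=Y_m$. Then $Q_m=\EE\,RU_M$, where
\[
(Rf)(s)=\int\rho(v)f(E-v+s)\,dv,\qquad U_Mf=(M')^m\,f\circ M .
\]
The map $U_M$ is an isometry of $L^p$, and $R$ is bounded from $L^1+L^p$ to $Y$. By H\"older's inequality, for every Borel set $O$,
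\be\label{cut}
\|R\,1_O\,U_M\|_{Y\to Y}\le C\min\{1,\ |O|^{1-m},\ |M(O)|^m\}.
\ee

\medskip\noindent\emph{The leading eigenvalue.}
The operator $R\,1_{[-L,L]}$ is compact from $L^p$ to $Y$. To see this, approximate $\rho$ in $L^1\cap L^{p'}$ by smooth functions of compact support. Eq.~(\ref{cut}) with $O=\{|x|>L\}$ then shows that $Q_m$ is compact.

If $f\ge0$ and $f\neq0$, then $Q_mf>0$ everywhere. Indeed, $\Phi$ is almost surely a nonconstant M\"obius function of any given side input, and $\mu\ge c\gamma$. So all powers of $Q_m$ are irreducible. The Perron--Frobenius theorem for compact operators on Banach lattices \cite{Schaefer,dP} gives the following. The number $I_m$ is positive and is an algebraically simple eigenvalue. It has a strictly positive eigenfunction $h_m$ and a strictly positive eigenfunctional. The rest of the spectrum has smaller modulus. In particular, for a fixed nonzero $\chi\in C_c(\RR)$ with $0\le\chi\le1$,
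\be\label{Im}
I_m=\lim_n\big(Q_m^n\chi(0)\big)^{1/n}.
\ee

\medskip\noindent\emph{The true steps.}
Let $Q_{m,k}$ be the operator of the $k$-th true step. By Theorem~\ref{thm:cavity}, $\|Q_{m,k}-Q_m\|\le Ce^{-ck}$. The powers of $Q_m/I_m$ are bounded, so expanding the product gives
\be\label{product}
\|Q_{m,k+1}\cdots Q_{m,n}-Q_m^{n-k}\|\le Ce^{-ck}I_m^{\,n-k}.
\ee
This proves Eq.~(\ref{upper}).

Imposing $L$-regularity removes from each step the set $O=\{x:|M(x)|>L\text{ or }M'(x)>L^2\}$. Its measure tends to zero as $L\to\infty$. By Eq.~(\ref{cut}), the truncated operator $\tilde Q$ tends to $Q_m$ in norm. So its leading eigenvalue $\tilde I$ and its leading spectral projection tend to those of $Q_m$. Also, Eq.~(\ref{product}) holds for the truncated steps, uniformly for large $L$.

Hence there is $k$ such that $\tilde Q_{k+1}\cdots\tilde Q_n\chi\ge c\tilde I^{\,n-k}$ on $[-1,1]$ for all large $n$ and $L$. For large $L$ there is a positive probability that the first $k$ steps are $L$-regular and end with $|s_k|\le1$. This proves Eq.~(\ref{lower}).

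\medskip\noindent\emph{Duality.}
Let $m<\frac12$, and put $(\mathcal Kf)(x)=\int|x-y|^{-2m}f(y)\,dy$. By the Hardy--Littlewood--Sobolev inequality, $\mathcal K$ maps $L^{1/(1-m)}$ to $L^{1/m}$. It commutes with $R$. The identity $|M(x)-M(y)|^2=M'(x)M'(y)|x-y|^2$ then gives $Q_m\mathcal K=\mathcal KQ_{1-m}$. So $\mathcal Kh_{1-m}$ is a positive eigenfunction of $Q_m$ with eigenvalue $I_{1-m}$. It lies in $Y_m$, because $Q_m$ maps $L^{1/m}$ into $Y_m$. Pairing it with the positive eigenfunctional gives $I_m=I_{1-m}$.

\medskip\noindent\emph{Analyticity.}
For small $\zeta>0$, the function $(M')^\zeta=|t|^{2\zeta}|x-a'|^{-2\zeta}$ has norm at most $C|t|^{2\zeta}$ in $L^{p'}+L^\infty$. Also,
\[
(M')^{-\zeta}U_Mf=U_M\big(|t|^{2\zeta}\,|\cdot-a|^{-2\zeta}f\big),
\]
and this has $L^p$ norm at most $C|t|^{2\zeta}\|f\|_Y$. Since $\EE|t|^{2\zeta}<\infty$, both $Q_{m+\zeta}$ and $Q_{m-\zeta}$ are bounded on $Y_m$. By domination, $Q_{m'}$ is an analytic family on $Y_m$ for complex $m'$ near $m$. Its leading eigenvalue is analytic, and for real $m'$ it equals $I_{m'}$ by Eq.~(\ref{Im}).

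\medskip\noindent\emph{The endpoints and strict convexity.}
Lemma~\ref{lem:lyap} and Eq.~(\ref{upper}) give $\ln I_m\ge-2\lambda m$. For the reverse bound, use stationary steps and put $a_n(m)=\sup_{|e|=1}\EE|g_n\cdots g_1e|^{-2m}$. This sequence is submultiplicative, and $Q_m^n\chi(0)\le Ca_n(m)$ by Eq.~(\ref{cocycle}). Hence $\ln I_m\le n^{-1}\ln a_n(m)$ for every $n$. By the uniform convergence in Furstenberg's theorem, for a fixed large $n$ the right side is at most $-2m(\lambda-\epsilon)+O(m^2)$. Thus $\ln I_m=-2\lambda m+o(m)$, and duality gives the behaviour at $m=1$.

Eq.~(\ref{Im}) and H\"older's inequality show that $\ln I_m$ is convex. It vanishes at both endpoints and has a negative initial slope, so it is not linear. Being analytic, it is strictly convex. \qed

\section{The limit of weak disorder}\label{app:weak}

We prove Lemma~\ref{lem:weak}. Stability of the clean solution on trees is due to Klein \cite{Klein}. The devices of expanding one branch twice and averaging over permutations come from Refs.~\cite{FHS,KLW}.

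Let $E\in\mathcal B$ and put $a_j=u_j(w_*,\dots,w_*)^2$. By Eq.~(\ref{ward}), $\sum_j|a_j|=1$. The self-map $w\mapsto E+\Phi(w,\dots,w)$ of $\HH$ is not the identity. By the Schwarz lemma its fixed point is unique, and $\sum_ja_j\neq1$. So $w_*$ continues analytically to nearby complex energies. In the upper half-plane it equals the clean root value $X(z)$, again by uniqueness of the fixed point. Hence $\mathcal B$ is open and contained in $\Sigma$. All constants below are locally uniform in $E\in\mathcal B$.

Use the disc coordinate $\zeta=(w-w_*)/(w-\bar w_*)$, and let $\Theta$ be the map $E+\Phi$ in this coordinate. Then $\Theta(\zeta)=\sum_ja_j\zeta_j+O(|\zeta|^2)$.

\medskip\noindent\emph{One large input.}
Let $w_j\in\RR\cup\{\infty\}$, and let the other coordinates lie in $\HH$. We claim that $\Phi$ is regular there and that $\Im\Phi>0$. For finite $w_j$, a null vector of ${\rm diag}\,w-B$ would be supported at $j$. This is impossible, since $j$ has a neighbour among the children. At $w_j=\infty$ the vertex $j$ is simply deleted.

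If $\Im\Phi=0$, then $u_i=0$ for all $i\ne j$, and so $b_i=-B_{ij}u_j$ for these $i$. At least one such $b_i$ equals $1$. Hence $u_j=-1$ and $b_i=B_{ij}$ for all $i\neq j$, which nondegeneracy excludes. This proves the claim. By the Schwarz lemma, $|\Theta|\le\vartheta_1|\zeta_j|$ for some $\vartheta_1<1$ whenever all coordinates except $\zeta_j$ vanish.

Choose $j$ such that $a_j$ is not a nonnegative real number. Since $|a_j|\le\vartheta_1$, there is $i\neq j$ with $a_i\neq0$. Substitute a second copy of $\Theta$ for the $j$-th input, and call the resulting map $\hat\Theta$. It has $k=2K-1\ge3$ inputs and satisfies the same one-input bound. Its linear coefficients $\hat a_l$ satisfy $\sum_l|\hat a_l|=1$. Two of them, $a_i$ and $a_ja_i$, are nonzero and have different arguments.

\medskip\noindent\emph{Contraction.}
We claim that there are $p\ge2$ and $\vartheta<1$ such that, for i.i.d.\ inputs,
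\be\label{Lp}
\|\hat\Theta(\zeta_1,\dots,\zeta_k)\|_p\le\vartheta\|\zeta\|_p+C\|\zeta\|_p^2 .
\ee
Put $\vartheta_0=(1+\vartheta_1)/2$ and choose $p$ with $k\vartheta_0^p<1$.

By convexity, the average of $|\sum_l\hat a_l\zeta_l|^p$ over permutations of the inputs is at most $k^{-1}\sum_l|\zeta_l|^p$. Equality requires $\zeta_l=(a_j/|a_j|)\zeta_{l'}$ for all $l\ne l'$. Since $k\ge3$, this forces all $\zeta_l$ to vanish. By homogeneity and compactness, $\|\sum_l\hat a_l\zeta_l\|_p\le\vartheta_2\|\zeta\|_p$ for some $\vartheta_2<1$.

Take $\delta$ small and $\delta'=\delta(1-\vartheta_1)/4$, and consider three cases.
\begin{itemize}
\item If all $|\zeta_l|\le\delta$, then $|\hat\Theta|\le|\sum_l\hat a_l\zeta_l|+C\delta\sum_l|\zeta_l|$. Apply the linear bound to the variables $\zeta_l1_{|\zeta_l|\le\delta}$.
\item If $|\zeta_l|>\delta$ and the other inputs are at most $\delta'$, the Schwarz lemma gives $|\hat\Theta|\le\vartheta_1|\zeta_l|+2\delta'\le\vartheta_0|\zeta_l|$.
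\item Otherwise two inputs exceed $\delta'$. This has probability at most $C\|\zeta\|_p^{2p}$.
\end{itemize}
Adding the three contributions gives
\[
\EE|\hat\Theta|^p\le(\vartheta_2+Ck\delta)^p\,\EE\big[|\zeta|^p;|\zeta|\le\delta\big]+k\vartheta_0^p\,\EE\big[|\zeta|^p;|\zeta|>\delta\big]+C_\delta\|\zeta\|_p^{2p}.
\]
For small $\delta$ this proves Eq.~(\ref{Lp}).

\medskip\noindent\emph{Adding the disorder.}
Let $w$ be the root value $X$ of the disordered graph $\TT$ at energy $E+i\eta$, and let $\zeta$ be its disc coordinate. The law of $w$ is invariant under the recursion. So $\zeta$ has the law of $\hat\Theta$ applied to independent copies of $\zeta$, except that each of the two maps $\Theta$ is followed by a shift $w\mapsto w+i\eta-V$.

Such a shift moves points of the disc by at most $C\min\{1,\eta+|V|\}$. By (A), this has $L^p$ norm at most $C(\eta+W^{1/p})$. The inner shift changes the final output by at most a constant times its size in two cases. The first is that the other outer inputs have modulus at most $\frac12$; then we use the regularity shown above. The second is that all inner inputs have modulus at most $\frac12$; then we use the Schwarz--Pick lemma. In the remaining case two inputs exceed $\frac12$. Therefore
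\[
\|\zeta\|_p\le\vartheta\|\zeta\|_p+C\|\zeta\|_p^2+C(\eta+W^{1/p}).
\]
For fixed $\eta>0$ the left side is continuous in $W\ge0$. At $W=0$ it tends to zero with $\eta$. It follows that $\|\zeta\|_p\le C(\eta+W^{1/p})$ for all small $\eta$ and $W$.

By Eq.~(\ref{cauchy}), the law $\nu_\eta=\EE\gamma_w$ satisfies $\nu_\eta=\gamma_{i\eta}*T\nu_\eta$. Hence $\|\nu_\eta-T\nu_\eta\|\le\|\gamma_{i\eta}*\mu_0-\mu_0\|$, which tends to zero with $\eta$. By Eq.~(\ref{approxfix}), $\nu_\eta\to\mu$. Since $\|\gamma_w-\gamma_{w_*}\|\le C|\zeta|$, we obtain $\|\mu-\gamma_{w_*}\|\le CW^{1/p}$.

Finally, Eq.~(\ref{upperdens}) gives $\mu\le CW^{-1}\gamma$ for $W\le1$. By Lemma~\ref{lem:tails}, $\ln|u_j|$ has exponential tails under $\gamma^{\otimes K}$. Therefore
\[
|\lambda-\lambda_0|\le C\int_0^\infty\min\{W^{1/p},\ W^{-K}e^{-ct}\}\,dt\longrightarrow0\qquad(W\to0).\qquad\Box
\]

\end{document}
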